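\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\claim}[1]{\par\medskip\noindent\textbf{Claim #1.}}
\newcommand{\pfclaim}[1]{\par\smallskip\noindent\textit{Proof of Claim #1.}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{Extreme mass distributions for infima and suprema of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62H05; Secondary 60E15, 90C05.}
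\keywords{mass distribution, quasi-copula, volume, bounds for sets of copulas,
discrete cube}

\begin{document}

\begin{abstract}
Omladi\v c, Vuk and Zalar found the extreme positive and negative volumes of a
box over all $d$-quasi-copulas. These grow like $2^d/\sqrt{2\pi d}$. Since
quasi-copulas enter dependence modeling as pointwise bounds of sets of copulas,
we ask how much of this mass such a bound can carry. Lower and upper bounds
behave differently. For infima of copulas we find both extreme volumes exactly in
every dimension, and they are asymptotic to $2^{d-1}/d$. Suprema of copulas
asymptotically reach the unrestricted values. We also determine the effect of the
size of the set: for minima of $k$ copulas the extreme volumes have order
$2^dd^{-3/2}\sqrt{\log k}$, uniformly for $2\le k\le 2^d$, and the same is true
for maxima when $\log k\le d^{1/3}$.
\end{abstract}

\maketitle

\section{Introduction}

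Partial information on the dependence of a random vector singles out a set of
copulas, and this set is usually summarized by its pointwise infimum and
supremum. Both are quasi-copulas, and both may give negative mass to a box. For
multivariate bounds that fail to be copulas see \cite{LP,KST}, and for bounds
that are minima and maxima of finitely many copulas see \cite{DKOS}.

How large the mass of a box can be under a $d$-quasi-copula is Open Problem~5 of
the survey \cite{AMD}. The cases $d=2,3,4$ were treated in \cite{NQRU,DDU,UF} and
the cases $d\le17$ in \cite{BOVZ}. Omladi\v c, Vuk and Zalar \cite{OVZ} settled
all dimensions by symmetrizing a linear program, and then considered
quasi-copulas that are increasing of a given order \cite{OVZ2}. For $d=2$ such
results are also results on bounds, because every bivariate quasi-copula is both
an infimum and a supremum of copulas \cite{NU}. This representation fails for
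$d\ge3$ \cite{FNU}. So we ask: \emph{what are the extreme volumes for the bounds
of sets of copulas, and how do they depend on the number of copulas in the set?}
We have not found this question in the literature.

The answer has three regimes. For either sign, the extreme volume has order
\[
\frac{2^d}{d^{1/2}}\ \text{ for suprema},\qquad
\frac{2^d}{d}\ \text{ for infima},\qquad
\frac{2^d}{d^{3/2}}\ \text{ for the minimum or maximum of two copulas}.
\]
Thus two copulas already produce the full exponential growth found in \cite{OVZ},
while the polynomial factor separates lower bounds from upper bounds. For infima
we obtain the exact values together with extremal boxes, and we follow the whole
transition from two copulas to arbitrarily many.

Up to normalization, the volume of a box is the highest Fourier coefficient of a
function on the discrete cube, and we use several ideas from that area. On the
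vertices of a box, one minus an infimum of copulas is a maximum of affine
functions with nonnegative coefficients, essentially an XOS function. The upper
estimate $O(2^d/d)$ is of a kind known for such functions, see Feldman and
Vondr\'ak \cite{FV}. The closest relative of our result on $k$ copulas is the
theorem of Kane \cite{Kane} that the largest average sensitivity of an
intersection of $k$ half-spaces has order $\sqrt{d\log k}$, and our lower bound
adapts his random construction. The upper bound needs a different argument, since
copulas are not affine on the vertices and their increments may have very
different sizes. Other borrowed tools are credited where they appear.

The contents of the paper are as follows. Section~\ref{sec:main} states the main
results (Theorems~\ref{thm:inf}, \ref{thm:sup} and \ref{thm:k}), and
Section~\ref{sec:num} compares the exact values with those of \cite{OVZ}. In
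Section~\ref{sec:towards} the problem for infima is turned into a linear program
(Proposition~\ref{prop:LP}). Section~\ref{sec:tech} contains the estimates on the
discrete cube that are needed for Theorem~\ref{thm:k}. The three theorems are
proved in Sections~\ref{sec:inf}, \ref{sec:sup} and \ref{sec:k}.

\section{Statements of the main theorems}\label{sec:main}

A \emph{$d$-copula} is the distribution function on $[0,1]^d$ of a random vector
with uniform coordinates. A \emph{$d$-quasi-copula} is a function
$Q:[0,1]^d\to[0,1]$ which is nondecreasing and $1$-Lipschitz in each variable,
vanishes when some variable is $0$, and equals $u_i$ when all variables but $u_i$
are $1$. Pointwise infima and suprema of nonempty sets of copulas are
quasi-copulas.

Put $[d]=\{1,\dots,d\}$. For a box $\cB=\prod_i[a_i,b_i]\subseteq[0,1]^d$ with
$a_i<b_i$ and a set $S\subseteq[d]$, let $x_S$ be the vertex with coordinates
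$a_i$ for $i\in S$ and $b_i$ for $i\notin S$. The \textbf{$Q$-volume} of $\cB$ is
\[
V_Q(\cB)=\sum_{S\subseteq[d]}(-1)^{|S|}Q(x_S).
\]
Let $\cQ_d$ be the class of all $d$-quasi-copulas, and let $\cI_d$ and $\cS_d$ be
the classes of infima and of suprema of nonempty sets of $d$-copulas. We write
$\cI_{d,k}$ and $\cS_{d,k}$ if the set has at most $k$ elements. The extreme
volumes of a class $\mathcal A$ are $\Lambda^+(\mathcal A)$ and
$-\Lambda^-(\mathcal A)$, where
\[
\Lambda^\pm(\mathcal A)=\sup\{\pm V_Q(\cB):\ Q\in\mathcal A,\ \cB\text{ a box}\}.
\]
Throughout, $n=d-1$ and logarithms are natural. The problem for infima has the
following solution.

\begin{theorem}\label{thm:inf}
Let $d\ge2$, fix a sign $\pm$, and put $c_t=\pm(-1)^t\binom nt$ for
$t=0,\dots,n$. For $\lambda\ge0$ define $R_n=-n\lambda$ and
\begin{equation}\label{rec}
\begin{aligned}
R_{t-1}&=R_t+\max\Big\{c_t,\ -\frac\lambda n,\ -\frac{R_t}t\Big\}
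\qquad(\text{step }t=n,\dots,1),\\
G(\lambda)&=R_0+\max\Big\{c_0,\ -\frac\lambda n\Big\}\qquad(\text{step }0).
\end{aligned}
\end{equation}
Then:
\begin{enumerate}
\item The equation $G(\lambda)=\lambda$ has a unique solution $\lambda^*$, and
$\Lambda^\pm(\cI_d)=\lambda^*$.
\item For $\lambda=\lambda^*$, say that step $t$ has type $1$, $2$ or $3$
according to the position of the first entry attaining its maximum. Put
\[
\sigma_t=\prod_{\substack{s\le t\\ s\text{ of type }3}}\Big(1-\frac1s\Big),
\qquad
D=1+n\sigma_n+\frac1n\sum_{t\text{ of type }2}\sigma_t .
\]
The extreme volume is attained by a box $\cB$ and some $Q\in\cI_d$ with
\[
\cB=\Big[\frac{n\sigma_n}D,\frac{n\sigma_n+1}D\Big]^d,\qquad
Q(x_S)=\frac1D\sum_{\substack{t\ge|S|\\ t\text{ of type }1}}\sigma_t .
\]
\item We have
$\big(1-O(\sqrt{(\log d)/d}\,)\big)\,2^{d-1}/d\le\Lambda^\pm(\cI_d)\le2^{d-1}/d$.
\end{enumerate}
\end{theorem}

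\begin{example}
Take $d=5$ and the negative sign, so that $(c_0,\dots,c_4)=(-1,4,-6,4,-1)$. For
$\lambda=\frac{24}{11}$ we get
\[
(R_4,R_3,R_2,R_1,R_0)=\tfrac1{11}(-96,-72,-28,-14,30),\qquad
G(\lambda)=\tfrac{24}{11}.
\]
Steps $0,\dots,4$ have types $2,1,3,1,3$, whence
$(\sigma_0,\dots,\sigma_4)=(1,1,\frac12,\frac12,\frac38)$ and $D=\frac{11}4$. So
the least volume under an infimum of $5$-copulas is $-\frac{24}{11}$. It is
attained on $[\frac6{11},\frac{10}{11}]^5$, where $Q(x_S)$ equals
$\frac6{11},\frac6{11},\frac2{11},\frac2{11},0,0$ for $|S|=0,\dots,5$. The least
volume over all $5$-quasi-copulas is $-\frac{32}{13}$.
\end{example}

In contrast, suprema are asymptotically as extreme as arbitrary quasi-copulas.

\begin{theorem}\label{thm:sup}
For either sign,
\[
\big(1-O(d^{-1/3})\big)\binom{d-1}{\lfloor d/2\rfloor}\le\Lambda^\pm(\cS_d)
\le\Lambda^\pm(\cQ_d)\le\binom{d-1}{\lfloor d/2\rfloor}.
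\]
In particular, $\Lambda^\pm(\cS_d)\sim2^d/\sqrt{2\pi d}$ and
$\Lambda^\pm(\cS_d)/\Lambda^\pm(\cI_d)\sim\sqrt{2d/\pi}$ as $d\to\infty$.
\end{theorem}

The last theorem gives the dependence on the number of copulas.

\begin{theorem}\label{thm:k}
There are absolute constants $\gamma_1,\gamma_2>0$ such that for $d\ge3$,
$2\le k\le2^d$ and either sign,
\[
\gamma_1\frac{2^d\sqrt{\log k}}{d^{3/2}}\le\Lambda^\pm(\cI_{d,k})\le
\gamma_2\frac{2^d\sqrt{\log k}}{d^{3/2}} .
\]
The lower bound also holds for $\Lambda^\pm(\cS_{d,k})$, and so does the upper
bound if $\log k\le d^{1/3}$. The lower bounds are realized on the box
$[\frac13,\frac23]^d$.
\end{theorem}

\begin{remark}\label{rem:range}
The volume involves only $2^d$ values of $Q$, so nothing changes beyond $k=2^d$.
Hence Theorem~\ref{thm:k} covers minima of any number of copulas. For maxima some
restriction on $k$ is necessary: by Theorem~\ref{thm:sup}, the upper bound fails
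at $k=2^d$ by a factor of order $\sqrt d$.
\end{remark}

\section{Numerical aspects of Theorem \ref{thm:inf}}\label{sec:num}

Table~\ref{tab} lists the first values given by Theorem~\ref{thm:inf} next to the
unrestricted values from \cite{NQRU,OVZ}. Each entry for $\cI_d$ can be checked
by one pass through \eqref{rec}.

\begin{table}[ht]
\caption{Extreme volumes for infima of copulas and for all quasi-copulas.}
\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c|c||c|c|}\hline
$d$&$\Lambda^-(\cI_d)$&$\Lambda^-(\cQ_d)$&$\Lambda^+(\cI_d)$&$\Lambda^+(\cQ_d)$\\
\hline\hline
2&1/3&1/3&1&1\\
3&4/5&4/5&1&1\\
4&9/7&9/7&6/5&2\\
5&24/11&32/13&28/13&7/2\\
6&100/27&75/16&215/58&11/2\\
7&6&19/2&156/23&31/3\\
8&1589/137&55/3&119/10&19\\
9&280/13&37&3624/173&71/2\\
10&6714/175&209/3&7461/194&211/3\\ \hline
\end{tabular}
\end{table}

\begin{proposition}
An infimum of copulas attains the least volume over $\cQ_d$ if and only if
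$d\le4$, and the greatest volume if and only if $d\le3$.
\end{proposition}

\begin{proof}
By the table we may assume $n\ge10$. In \cite[Theorems 1 and 2]{OVZ},
$\Lambda^\pm(\cQ_d)$ is the term $w_{i_0,\pm}$ of a sequence which, by the
definition of $i_0$, increases up to that term. Its first term is at least
$(\beta_n-1)/2$, where $\beta_n=\binom n{\lceil n/2\rceil-1}$. The inequality
$(\beta_n-1)/2>2^n/(n+1)$ holds for $n=10,11$. It passes from $n$ to $n+2$
because $\beta_{n+2}/\beta_n\ge4(n+1)/(n+2)$. Now apply
Theorem~\ref{thm:inf}(3).
\end{proof}

\section{Towards the proofs of the main theorems}\label{sec:towards}

We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. All our copulas
will be built with the following observation.

\begin{lemma}\label{lem:glue}
For each $i\in[d]$ let $H_i$ and $E_i$ be disjoint events with $\PP(H_i)=1-b_i$
and $\PP(E_i)=b_i-a_i$. Then there is a copula $C$ with
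\[
1-C(x_S)=\PP\Big(\bigcup_{i\in[d]}H_i\cup\bigcup_{i\in S}E_i\Big)
\quad\text{for all }S\subseteq[d].
\]
\end{lemma}

\begin{proof}
Using additional independent randomness, let $U_i$ be uniform on $(b_i,1)$ if
$H_i$ occurs, on $(a_i,b_i)$ if $E_i$ occurs, and on $(0,a_i)$ otherwise. Take the
distribution function of $(U_1,\dots,U_d)$.
\end{proof}

As in \cite{OVZ}, we average over permutations of the coordinates. The
\emph{profile} of a pair $(Q,\cB)$ consists of the numbers
\[
\varepsilon=\frac1d\sum_i(1-b_i),\qquad \ell=\frac1d\sum_i(b_i-a_i),\qquad
f_s=1-\binom ds^{-1}\sum_{|S|=s}Q(x_S)\quad(0\le s\le d).
\]
With $z_t=f_{t+1}-f_t$, Pascal's rule gives
\begin{equation}\label{vol}
V_Q(\cB)=\sum_{t=0}^n(-1)^t\binom nt z_t .
\end{equation}
The profiles of infima have an exact linear description. The conditions that
distinguish infima from other quasi-copulas are \eqref{P3} for $t\ge1$.

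\begin{proposition}\label{prop:LP}
Numbers $\varepsilon\ge0$, $\ell>0$ and $f_0,\dots,f_d$ form the profile of a pair
$(Q,\cB)$ with $Q\in\cI_d$ if and only if $f_d\le1$ and
\begin{align}
f_0&\le d\varepsilon,\label{P1}\\
0\le z_t&\le\ell&&(0\le t\le n),\label{P2}\\
\varepsilon+\ell+tz_t&\le f_{t+1}&&(0\le t\le n).\label{P3}
\end{align}
In that case one can take $\cB=[1-\varepsilon-\ell,1-\varepsilon]^d$ and
$Q(x_S)=1-f_{|S|}$.
\end{proposition}

\begin{proof}
\emph{Necessity.} Clearly $f_d\le1$. Monotonicity and the Lipschitz condition give
\eqref{P1} and, after averaging, \eqref{P2}. The set of all copulas is compact in
the uniform norm, so for each $S$ there is a copula $C\ge Q$ with $C(x_S)=Q(x_S)$.
Let $U$ have distribution function $C$ and fix $l\in S$. The events
\[
\{U\le x_S\},\qquad\{U_l>a_l\},\qquad
\{U\le x_{S-i}\}\setminus\{U\le x_S\}\quad(i\in S-l)
\]
are pairwise disjoint. Therefore
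\[
1-Q(x_S)\ge1-a_l+\sum_{i\in S-l}\big(Q(x_{S-i})-Q(x_S)\big).
\]
The average over all $(S,l)$ with $|S|=t+1$ is \eqref{P3}.

\emph{Sufficiency.} Put $p_t=f_{t+1}-\varepsilon-\ell$. Since $z_t=p_t-p_{t-1}$ for
$t\ge1$, condition \eqref{P3} shows that
\begin{equation}\label{ratio}
p_t\ge0\ \text{ for }t\ge0,\qquad p_t/t\ \text{ is nonincreasing for }t\ge1.
\end{equation}
Also $f_0=f_1-z_0\ge\varepsilon$ and $\varepsilon+\ell\le f_1\le1$. For each
$T\subseteq[d]$ we construct a copula $C_T$ such that $1-C_T(x_S)\le f_{|S|}$ for all
$S$, with equality for $S=T$. Then $Q=\min_TC_T$ is as required. We apply
Lemma~\ref{lem:glue} on an atomless space. There the union $H$ of $d$ events $H_i$
of probability $\varepsilon$ can have any probability between $\varepsilon$ and
$\min\{1,d\varepsilon\}$.

For $T=\emptyset$ take $\PP(H)=f_0$, an event $H'\supseteq H$ of probability $f_1$,
and $E_i\subseteq H'\setminus H_i$.

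Let $|T|=t+1\ge1$. Put $\sigma=\min\{\ell,p_t/t\}$, with $\sigma=\ell$ if $t=0$, and
$g=f_{t+1}-\ell-t\sigma$. Then $\varepsilon\le g\le f_0$. Indeed, if $\sigma<\ell$
then $g=\varepsilon$, and if $\sigma=\ell$ the upper bound follows from \eqref{P2}.
Take $\PP(H)=g$. Outside $H$ choose disjoint events, one core of probability
$\ell-\sigma$ and $t+1$ petals of probability $\sigma$. There is room for them, as
$g+\ell+t\sigma=f_{t+1}\le1$. Let every $E_i$ be the union of the core and one
petal, with different petals for different $i\in T$. Then $1-C_T(x_T)=f_{t+1}$ and
$1-C_T(x_\emptyset)=g\le f_0$, while for $|S|=r+1$,
\[
1-C_T(x_S)\le g+\ell+\min\{r,t\}\,\sigma .
\]
If $r\ge t$, the right side is $f_{t+1}\le f_{r+1}$. If $r<t$ and $\sigma=\ell$, it
is $f_{t+1}-(t-r)\ell\le f_{r+1}$ by \eqref{P2}. If $r<t$ and $\sigma<\ell$, it is
$\varepsilon+\ell+rp_t/t\le f_{r+1}$ by \eqref{ratio}.
\end{proof}

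\section{Basic technical results}\label{sec:tech}

This section is used only for Theorem~\ref{thm:k}. Unless stated otherwise, $\E$
and $\PP$ refer to a uniformly random set $S\subseteq[d]$. We put $X_i=1$ if
$i\in S$ and $X_i=-1$ if $i\notin S$. The symbols $\lesssim$ and $\gtrsim$ hide
absolute constants.

\subsection{A bound for alternating sums}
Let $f$ be a nondecreasing real function on the subsets of $[d]$. A \emph{slope
system} for $f$ consists of set functions $v_i$ with values in $[0,1]$ and
$\eta_{il}\ge0$, where $i\ne l$, such that
\begin{align}
v_i(S)\le f(S+i)-f(S)&\le v_i(S+i)&&(i\notin S),\label{T1}\\
f(S+i+l)-f(S)&\le(v_i+v_l+\eta_{il})(S+i+l)&&(i,l\notin S),\label{T2}\\
f(S+i)-f(S+l)&\le(v_i-v_l+\eta_{il})(S+i)&&(i,l\notin S).\label{T3}
\end{align}
One may think of $v$ as a subgradient of a convex function and of $\eta$ as an
error in convexity.

\begin{proposition}\label{prop:cube}
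Let $d\ge3$ and let $(v,\eta)$ be a slope system for $f$. Put
$\rho_i=(v_i+1/d)^{1/3}$. For every $A>0$,
\[
\big|\E(-1)^{|S|}f(S)\big|\lesssim
\frac A{d^2}\,\E\sum_iX_i\rho_i+\frac1{d^2}\,\E\sum_{i\ne l}\eta_{il}
+\PP\Big(\sum_i\rho_i^2>A\Big).
\]
\end{proposition}

\begin{proof}
For a face $\cF$ of the discrete cube let $\Delta(\cF)$ be the absolute value of
the alternating sum of $f$ over its vertices. Let $\eta(\cF)$ be the largest
$\eta_{il}(y)$, where $y$ is a vertex and $i,l$ are directions of $\cF$. For an edge
$e=\{y,y+i\}$ with $i\notin y$ put
\[
\delta(e)=v_i(y+i)-v_i(y)\ge0,\qquad\kappa(e)=\rho_i(y+i)-\rho_i(y)\ge0 .
\]

\claim{1} If $\cF$ is a square, then
$\Delta(\cF)\le2\max_{e\subset\cF}\delta(e)+\eta(\cF)$.

\pfclaim{1} Denote the vertices $S,S+i,S+l,S+i+l$ by $00,10,01,11$, and let
$\Theta=f(11)-f(10)-f(01)+f(00)$. By \eqref{T1}--\eqref{T3},
\begin{align*}
-\Theta&=[f(11)-f(00)]-[f(11)-f(01)]-[f(11)-f(10)]\\
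&\le[v_i(11)-v_i(01)]+[v_l(11)-v_l(10)]+\eta(\cF),\\
\Theta&=[f(11)-f(10)]-[f(10)-f(00)]+[f(10)-f(01)]\\
&\le[v_l(11)-v_l(10)]+[v_i(10)-v_i(00)]+\eta(\cF).
\end{align*}
This proves the claim.\done

Now let $\cF$ be three-dimensional. Let $M=M(\cF)$ be the largest product
$\kappa(e)\rho_m(y)^2$, where $e$ is an edge of $\cF$, $m$ is a direction of $\cF$
other than that of $e$, and $y$ is a vertex of $\cF$ which agrees with the endpoints
of $e$ in coordinate $m$. The last restriction will allow us to average over $m$.

\claim{2} $\Delta(\cF)\le38M+2\eta(\cF)$.

\pfclaim{2} Identify the vertices of $\cF$ with the subsets of its three
directions. We first note the following.
\begin{itemize}
\item[$(*)$] If a direction $p$ satisfies $\rho_p(y)^3\le2M$ for all $y\ni p$, then
$\Delta(\cF)\le4M$.
\end{itemize}
Indeed, by \eqref{T1} the four increments of $f$ in direction $p$ then lie in
$[0,2M]$.

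Let $P=\rho_m(z)$ be the largest value of $\rho$ over the vertices and directions of
$\cF$. By \eqref{T1} we may assume $m\in z$. Let $i,l$ be the other directions, and
let $\cF_1$ and $\cF_0$ be the squares of vertices that do and do not contain $m$.
Then $\Delta(\cF)\le\Delta(\cF_1)+\Delta(\cF_0)$. Every edge has
$\delta(e)\le3P^2\kappa(e)$, so Claim~1 gives $\Delta(\cF_1)\le6M+\eta(\cF)$. If
$\rho_m(z-m)\ge P/2$, it also gives $\Delta(\cF_0)\le24M+\eta(\cF)$, and we are done.

Otherwise $\kappa(\{z-m,z\})>P/2$. Hence $M>0$, and for $p\in\{i,l\}$,
\begin{equation}\label{small}
\rho_p(y)^3\le P\rho_p(y)^2\le2M\quad
\text{whenever $y$ agrees with $z$ in coordinate $p$}.
\end{equation}
If $z$ contains $i$ or $l$, then $(*)$ applies. So let $z=\{m\}$, and put
$u=\{i,l\}$. Suppose that $\rho_i(u)^3>16M$. By \eqref{small},
$\kappa(\{u-i,u\})>(2M)^{1/3}$. The definition of $M$ then gives
$\rho_l(y)^2\le(2M)^{2/3}$ for all $y\ni l$, and $(*)$ applies again. The case
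$\rho_l(u)^3>16M$ is symmetric. In the remaining case $v_i(u),v_l(u)\le16M$, so
monotonicity and \eqref{T2} give
$\Delta(\cF_0)\le f(u)-f(\emptyset)\le32M+\eta(\cF)$.\done

Choose an ordered triple $(i,l,m)$ of distinct directions uniformly and
independently of $S$, and let $\cF$ be the face through $S$ with these directions.
Faces with the same directions partition the cube, so
$|\E(-1)^{|S|}f(S)|\le\frac18\E\Delta(\cF)$. Given $\cF$, the tuple $(S,i,l,m)$ is
uniform among $48$ possibilities. Writing $\kappa_i(S)$ for the value of $\kappa$ on
the edge at $S$ in direction $i$, we obtain
\[
\E\,\eta(\cF)\le48\,\E\,\eta_{il}(S),\qquad
\E M(\cF)\le48\,\E\sum_{J\subseteq\{i,l\}}\kappa_i(S)\,\rho_m(S\triangle J)^2 .
\]
For each of the four choices of $J$, the set $S\triangle J$ is uniform and is
determined by $S,i,l$. If $\sum_p\rho_p(S\triangle J)^2\le A$, the average of the
corresponding term over $m$ is at most $\kappa_i(S)A/(d-2)$. Otherwise we bound the
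term by $2$. Finally, $\E\kappa_p=2\,\E X_p\rho_p$ for every fixed direction $p$.
Together with Claim~2 this proves the proposition.
\end{proof}

\subsection{Increments of a single copula}\label{sec:single}
Fix a box and a copula $C$, and let $U$ have distribution function $C$. For
$T\subseteq[d]$ let $\mu(T)$ be the probability that $U\le x_\emptyset$ and
$\{i:U_i>a_i\}=T$. Then $\mu$ has total mass at most $1$, and
$C(x_S)=\mu\{T:T\cap S=\emptyset\}$. Define
\begin{gather*}
w_i(S)=\mu\{T\ni i:\ T\cap S\subseteq\{i\}\},\qquad
w_{il}(S)=\mu\{T\supseteq\{i,l\}:\ T\cap S\subseteq\{i,l\}\},\\
Y_\mu(S)=\sum_T\mu(T)\,|T|\,\one\{|T\cap S|\le1\}.
\end{gather*}
The function $w_i$ is nonincreasing in $S$ and does not depend on whether
$i\in S$. Checking the contribution of each $T$, we find that, with all functions
evaluated at $S$,
\begin{gather}
C(x_{S\triangle\{i\}})-C(x_S)=X_iw_i,\qquad
C(x_{S\triangle\{i,l\}})-C(x_S)=X_iw_i+X_lw_l+X_iX_lw_{il},\label{incr}\\
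\sum_{i\in S}w_i\le1,\qquad\sum_{i,l\in S,\ i\ne l}w_{il}\le2,\qquad
\sum_iw_i\le Y_\mu,\qquad\sum_{i\in S,\ l\notin S}w_{il}\le Y_\mu.\label{count}
\end{gather}
Moreover, for $|T|=t$ the variable $\xi_T=\exp(\frac t4\one\{|T\cap S|\le1\})$
satisfies
\begin{equation}\label{xi}
\E\xi_T\le1+(t+1)(e^{1/4}/2)^t\le e .
\end{equation}

The next lemma sets aside a few influential coordinates. Its revealing procedure is
the decomposition of submodular functions from \cite{GHRU,FKV}, and the exponential
moment is estimated by the method of Chatterjee \cite{Cha}.

\begin{lemma}\label{lem:upper}
For every integer $L\ge1$ there is a set $W=W(S)\subseteq[d]$ such that:
\begin{enumerate}
\item $|W\cap S|\le L$ always.
\item With probability at least $1-2e^{-L}$, both $|W|\le8L$ and
$\sum_{i\notin W}w_i\le8$.
\item For $N>0$ and $0\le\theta\le\frac14\sqrt{L/N}$, the variable
$Z^N=\sum_{i\notin W}X_i(1-e^{-Nw_i})$ satisfies
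$\E e^{\theta Z^N}\le e^{8\theta^2N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $W=\emptyset$, and call $T$ \emph{alive} if $T\cap S\cap W=\emptyset$. As
long as some $i\notin W$ has $\mu\{T\ni i:T\text{ alive}\}>1/L$, add the least such
$i$ to $W$ and ask whether $i\in S$. A positive answer lowers the mass of the alive
sets by more than $1/L$, which proves (1). The answers are independent fair bits,
so Hoeffding's inequality gives
$\PP(|W|>8L)\le\PP(\mathrm{Bin}(8L,\frac12)\le L)\le e^{-L}$.

From now on we condition on the answers. Then $W$ is fixed and $S\setminus W$ is a
uniform subset of $[d]\setminus W$. All indices below lie outside $W$. Let $\nu$ be
the image under $T\mapsto T\setminus W$ of the restriction of $\mu$ to the alive
sets. It yields the same $w_i$ and $w_{il}$ as $\mu$, and $\nu\{T\ni i\}\le1/L$.

Finner's inequality \cite{Fin} states that
$\E\prod_T\xi_T^{p_T}\le\prod_T(\E\xi_T)^{p_T}$ if each $\xi_T\ge0$ depends only on
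$S\cap T$ and the weights $p_T\ge0$ satisfy $\sum_{T\ni i}p_T\le1$ for all $i$. With
$p_T=L\nu(T)$ and \eqref{xi} it gives
\begin{equation}\label{finner}
\E e^{LY_\nu/4}\le e^L .
\end{equation}
Hence $\PP(Y_\nu>8)\le e^{-L}$, and (2) follows from \eqref{count} applied to $\nu$.

Write $u_i=1-e^{-Nw_i}$ and $Z=Z^N$. Let $i\in S$. For $l\ne i$ we have
$0\le u_l(S-i)-u_l(S)\le Nw_{il}(S)$. Consequently
\[
Z(S)-Z(S-i)\le2Nw_i+N\sum_{l\notin S}w_{il}
=N\sum_{T:\,T\cap S=\{i\}}\nu(T)(|T|+1).
\]
The right sides are nonnegative, and their sum over $i\in S$ is at most $2NY_\nu$.
Since $u_i\in[0,1]$ does not depend on $X_i$, we have $\E Z=0$ and
\[
\E Ze^{\theta Z}
=\E\sum_{i\in S}u_i\big(e^{\theta Z(S)}-e^{\theta Z(S-i)}\big)
\le2\theta N\,\E Y_\nu e^{\theta Z}.
\]
Put $\varphi(\theta)=\log\E e^{\theta Z}\ge0$, and let $\E_\theta$ be the expectation
with density $e^{\theta Z-\varphi(\theta)}$. We have shown that
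$\varphi'=\E_\theta Z\le2\theta N\,\E_\theta Y_\nu$. By Jensen's inequality and
\eqref{finner},
\[
\E_\theta(LY_\nu/4-\theta Z)\le\log\E e^{LY_\nu/4}-\varphi\le L .
\]
Thus $\varphi'\le8\theta N+(8\theta^2N/L)\varphi'$. For $\theta^2\le L/(16N)$ this
gives $\varphi'\le16\theta N$. Integrating, and then averaging over the answers, we
get (3).
\end{proof}

For maxima we need the opposite tail. The inequality \eqref{sampling} in the next
proof is an exponential form of the sampling identity $\E\alpha=\E\beta$ of
G\"artner and Welzl \cite{GW}.

\begin{lemma}\label{lem:lower}
For $N>0$ and $0<\tau\le\frac12$, the variable
$\widetilde Z^N=-\sum_{i\in[d]}X_i(1-e^{-Nw_i})$ satisfies
$\E(1+\tau)^{\widetilde Z^N}\le e^{2\tau^2N}$.
\end{lemma}

\begin{proof}
Fix sets $T_1,\dots,T_r$. Call $i$ \emph{pivotal} if $i\in T_j$ and
$T_j\cap S\subseteq\{i\}$ for some $j$. Let $\alpha(S)$ and $\beta(S)$ count the
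pivotal elements inside and outside $S$. So $\beta(S)$ is the size of the union of
those $T_j$ which miss $S$. Obtain $S'$ from $S$ by deleting each element
independently with probability $\tau$. Let $\mathcal E$ be the event that $S$ and
$S'$ miss the same sets $T_j$.

Given $S$, the event $\mathcal E$ says that the $\alpha$ pivotal elements of $S$
survive, and that each of the at most $r-\alpha$ intersections $T_j\cap S$ with two
or more elements keeps an element. Increasing events are positively correlated under
a product measure \cite{Har}, so
\[
\PP(\mathcal E\mid S)\ge(1-\tau)^\alpha(1-\tau^2)^{r-\alpha}
=(1+\tau)^{-\alpha}(1-\tau^2)^r .
\]
Given $S'$, the other elements belong to $S$ independently with probability
$\tau/(1+\tau)$, so $\PP(\mathcal E\mid S')=(1+\tau)^{-\beta(S')}$. On $\mathcal E$
we have $\beta(S)=\beta(S')$. Therefore
\begin{equation}\label{sampling}
1=\E\big[\one_{\mathcal E}(1+\tau)^{\beta(S)}\big]
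\ge(1-\tau^2)^r\,\E(1+\tau)^{\beta-\alpha}.
\end{equation}
Now let $T_1,\dots,T_r$ be a Poisson sample with intensity $N\mu$, independent of
$S$. Given $S$, the element $i$ is pivotal with probability $1-e^{-Nw_i}$, so
$\E(\beta-\alpha\mid S)=\widetilde Z^N$. Jensen's inequality and \eqref{sampling}
give
\[
\E(1+\tau)^{\widetilde Z^N}\le\E(1-\tau^2)^{-r}
\le e^{N\tau^2/(1-\tau^2)}\le e^{2\tau^2N}.\qedhere
\]
\end{proof}

\section{Final step in the proof of Theorem \ref{thm:inf}}\label{sec:inf}

We have $R_{t-1}=\max\{R_t+c_t,\ R_t-\lambda/n,\ (1-1/t)R_t\}$. By induction, $G$ is
continuous and nonincreasing, and $G(0)=\sum_t\max\{c_t,0\}>0$. So $\lambda^*$
exists, is unique and is positive. From now on $\lambda=\lambda^*$.

By \eqref{vol} and Proposition~\ref{prop:LP}, we must maximize $\sum_tc_tz_t$ subject
to $f_d\le1$ and the homogeneous conditions \eqref{P1}--\eqref{P3}. Call a solution
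of the latter conditions \emph{normalized} if $\varepsilon\ge0$ and $\ell=1$. Part (1)
follows from the next two claims by scaling.

\claim{1} Every normalized solution satisfies $\sum_tc_tz_t\le\lambda f_d$.

\pfclaim{1} Let $p_t=f_{t+1}-\varepsilon-1$, $s_0=1$, and $s_t=\min\{1,p_t/t\}$ for
$t\ge1$. By \eqref{ratio}, $s_t$ is nonincreasing. Put
\[
e_{-1}=f_0-\varepsilon,\qquad e_t=p_t-ts_t=\max\{p_t-t,0\},\qquad
y_t=e_{t-1}-e_t\qquad(0\le t\le n).
\]
Then $y_t\ge0$ by \eqref{P2}, and direct substitution gives
\begin{equation}\label{split}
z_0+y_0=1,\qquad z_t+y_t+t(s_{t-1}-s_t)=s_{t-1}\quad(1\le t\le n).
\end{equation}
Use the summands in \eqref{split} as weights for the entries of the maxima in
\eqref{rec}. This yields
\begin{equation}\label{steps}
c_0z_0-\frac\lambda ny_0\le G(\lambda)-R_0,\qquad
c_tz_t-\frac\lambda ny_t\le s_{t-1}R_{t-1}-s_tR_t\quad(1\le t\le n).
\end{equation}
We add these inequalities. Since $G(\lambda)=\lambda$, $ns_n\le p_n$ and
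$\sum_ty_t\le e_{-1}\le n\varepsilon$, we get
\begin{equation}\label{sum}
\sum_tc_tz_t\le\lambda\Big(1+ns_n+\frac1n\sum_ty_t\Big)
\le\lambda(1+p_n+\varepsilon)=\lambda f_d,
\end{equation}
as claimed.\done

\claim{2} Some normalized solution has $f_d=D$ and $\sum_tc_tz_t=\lambda D$.

\pfclaim{2} Put $z_t=\sigma_t$ for steps of type 1 and $y_t=\sigma_t$ for steps of
type 2, and let all other $z_t,y_t$ be zero. With $s_t=\sigma_t$ the identities
\eqref{split} hold, and in each of them all the weight sits on a maximal entry. So
\eqref{steps} and the first inequality of \eqref{sum} are equalities, that is,
$\sum_tc_tz_t=\lambda D$. Put $\varepsilon=\frac1n\sum_ty_t$, $f_0=d\varepsilon$ and
$f_{t+1}=f_t+z_t$. Conditions \eqref{P1} and \eqref{P2} are clear. By \eqref{split},
$\sum_{r\le t}(z_r+y_r)=1+t\sigma_t$, whence
\[
f_{t+1}-\varepsilon-1=t\sigma_t+\sum_{r>t}y_r\ge tz_t .
\]
This is \eqref{P3}, and for $t=n$ it shows that $f_d=D$.\done

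Dividing this solution by $D$ and applying Proposition~\ref{prop:LP}, we obtain
part (2).

It remains to prove (3). By \eqref{P2} and \eqref{P3}, every profile of an infimum
has $(t+1)z_t\le f_{t+1}\le1$. Hence
\[
\lambda^*\le\sum_{t:\,c_t>0}\frac1{t+1}\binom nt
=\frac1d\sum_{t:\,c_t>0}\binom d{t+1}\le\frac{2^{d-1}}d .
\]
For the lower bound let $r=\sqrt{n\log n}$. Put $z_t=1$ if $c_t>0$ and
$|t-n/2|\le r$, and $z_t=0$ otherwise. Put $\varepsilon=(n/2+r+1)/n$ and
$f_0=d\varepsilon$. This is a normalized solution, because
$\varepsilon+1+tz_t\le f_0$. It has $f_d=d/2+O(r)$, and Hoeffding's inequality gives
$\sum_tc_tz_t\ge2^{n-1}(1-4n^{-2})$. Claim~1 completes the proof.\qed

\section{Final step in the proof of Theorem \ref{thm:sup}}\label{sec:sup}

Let $m=\lfloor d/2\rfloor=\lceil n/2\rceil$. The upper bound follows from
\eqref{vol}, since $z_t\ge0$ and $\sum_tz_t\le1$ for every quasi-copula.

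For the lower bound put $h=d^{-1/3}$, $a=1-h$ and $\cB=[a,1]^d$. Choose
$s_0\in\{m,m+1\}$ so that $(-1)^{s_0}$ is the desired sign, and define
\[
q_s=a^{1+\lceil\max\{s-s_0,0\}/2\rceil}\qquad(s\ge0).
\]
Note that $aq_s\le q_{s+1}\le q_s\le a$. Fix $T\subseteq[d]$ and write $q=q_{|T|}$.
Take independent events $E_0,E'_1,\dots,E'_d$, where $\PP(E_0)=1-q$, and where
$\PP(E'_i)=h/(1-q)$ for $i\in T$ and $\PP(E'_i)=h$ for $i\notin T$. Apply
Lemma~\ref{lem:glue} with $H_i=\emptyset$, with $E_i=E_0\cap E'_i$ for $i\in T$, and
with $E_i=E'_i$ for $i\notin T$. We get a copula $C_T$ such that
\[
C_T(x_S)=a^{|S\setminus T|}\Big(q+(1-q)\Big(1-\frac h{1-q}\Big)^{|S\cap T|}\Big)
\le a^{|S\setminus T|}q_{|T|}+a^{|S|}\le q_{|S|}+a^{|S|}.
\]
Also $C_S(x_S)\ge q_{|S|}$. So $Q=\max_TC_T$ satisfies
$0\le Q(x_S)-q_{|S|}\le a^{|S|}$, and these errors add up to at most
$(2-h)^d\le2^de^{-hd/2}$.

The difference $q_t-q_{t+1}$ equals $ha^{r+1}$ if $t=s_0+2r$ with $r\ge0$, and
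vanishes otherwise. By \eqref{vol},
\[
(-1)^{s_0}V_Q(\cB)\ge\sum_{r\ge0}ha^{r+1}\binom n{s_0+2r}-2^de^{-hd/2}.
\]
For $j\ge0$ we have $\binom n{m+j}-\binom n{m+j+1}\le\frac{4(j+1)}n\binom nm$. Summing
over $j\le2r$ gives $\binom n{s_0+2r}\ge(1-8(r+1)^2/n)\binom nm$. Since
$\sum_rha^r=1$ and $\sum_rha^r(r+1)^2\le2/h^2$, we conclude that
\[
(-1)^{s_0}V_Q(\cB)\ge(1-h)\Big(1-\frac{16}{nh^2}\Big)\binom nm-2^de^{-hd/2}
=\big(1-O(d^{-1/3})\big)\binom nm .
\]
The remaining assertions follow from Stirling's formula and
Theorem~\ref{thm:inf}(3).\qed

\section{Final step in the proof of Theorem \ref{thm:k}}\label{sec:k}

Put $K=\log k$, so that $\log2\le K\le d$. For the upper bounds fix a box and
copulas $C_1,\dots,C_k$. Apply Section~\ref{sec:single} to each of them, with
$L=\lceil\log(kd^2)\rceil$, and mark the resulting objects by an index $j$ where
needed. Call $S$ \emph{good} if the event of Lemma~\ref{lem:upper}(2) occurs for all
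$k$ copulas. A set fails to be good with probability at most $2d^{-2}$.

We use two standard facts. By Jensen's inequality, for $\theta>0$,
\begin{equation}\label{maxineq}
\E e^{\theta\zeta_j}\le e^{B}\ \text{ for }j=1,\dots,k
\quad\Longrightarrow\quad\E\max_j\zeta_j\le(K+B)/\theta .
\end{equation}
Further, the function $\psi(v)=(v+1/d)^{1/3}-d^{-1/3}\le v^{1/3}$ has the
representation
\begin{equation}\label{psi}
\psi(v)=\frac1{3\Gamma(2/3)}\int_0^\infty(1-e^{-Nv})\,e^{-N/d}N^{-4/3}\,dN .
\end{equation}
In Proposition~\ref{prop:cube} we have $\E\sum_iX_i\rho_i=\E\sum_iX_i\psi(v_i)$. So
the upper bound will follow once we find a nondecreasing $f$ with
$|V_Q(\cB)|=2^d|\E(-1)^{|S|}f(S)|$ and a slope system for it such that
\begin{enumerate}
\item[(a)] $\sum_i\rho_i^2\lesssim d^{1/3}$ with probability at least $1-2d^{-2}$,
\item[(b)] $\E\sum_{i\ne l}\eta_{il}\lesssim K$,
\item[(c)] $\E\sum_iX_i\psi(v_i)\lesssim d^{1/6}\sqrt K$.
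\end{enumerate}
Indeed, the proposition then gives
$2^{-d}|V_Q(\cB)|\lesssim d^{-2}(\sqrt{dK}+K+1)\lesssim d^{-3/2}\sqrt K$.

\subsection{The upper bound for minima}
Let $Q=\min_jC_j$ and $f(S)=-Q(x_S)$. For each $S$ choose $j$ with
$C_j(x_S)=Q(x_S)$, and let $w_i,w_{il},W$ be those of $C_j$, evaluated at $S$. Define
\[
v_i(S)=w_i\,\one\{i\notin W\setminus S\},\qquad
\eta_{il}(S)=w_{il}\,\one\{i,l\in S\}.
\]
For every $S'$ we have $f(S)-f(S')\le C_j(x_{S'})-C_j(x_S)$. Moreover $v_i\le w_i$,
with equality for $i\in S$. So \eqref{incr} gives \eqref{T1}--\eqref{T3}.

If $S$ is good, then $\sum_iv_i\le\sum_{i\in S}w_i+\sum_{i\notin W}w_i\le9$, and
H\"older's inequality gives (a). Property (b) is contained in \eqref{count}. For (c),
note that
\[
\sum_iX_i\psi(v_i)=\sum_{i\in W\cap S}\psi(w_i)+\sum_{i\notin W}X_i\psi(w_i).
\]
By Lemma~\ref{lem:upper}(1), \eqref{count} and H\"older's inequality, the first sum
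is at most $L^{2/3}\lesssim d^{1/6}\sqrt K$. Lemma~\ref{lem:upper}(3) and
\eqref{maxineq} with $\theta=\frac14\sqrt{K/N}$ give $\E\max_jZ_j^N\le6\sqrt{NK}$ for
every $N>0$. By \eqref{psi}, the expectation of the second sum is therefore at most
a constant times
\[
\sqrt K\int_0^\infty e^{-N/d}N^{-5/6}\,dN=\Gamma(1/6)\,d^{1/6}\sqrt K .
\]

\subsection{The upper bound for maxima}
Let $Q=\max_jC_j$ and $K\le d^{1/3}$. Write $\bar S=[d]\setminus S$ and
$f(S)=Q(x_{\bar S})$. For each $S$ choose $j$ with $C_j(x_{\bar S})=Q(x_{\bar S})$.
With the functions $w$ of this copula define
\[
v_i(S)=w_i(\bar S),\qquad\eta_{il}(S)=w_{il}(\bar S)\,\one\{i\in S,\ l\notin S\}.
\]
Now $f(S)-f(S')\le C_j(x_{\bar S})-C_j(x_{\bar S'})$ for every $S'$, and \eqref{incr}
again gives \eqref{T1}--\eqref{T3}.

If $\bar S$ is good, we treat the indices in $W(\bar S)$ separately and get
$\sum_i\rho_i^2\le16L+9^{2/3}d^{1/3}$. This proves (a), as $L\lesssim d^{1/3}$. By
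convexity and \eqref{xi}, $\E e^{Y_{\mu_j}/4}\le e$. So $\E\max_jY_{\mu_j}\le4(K+1)$,
and (b) follows from \eqref{count}.

For (c), observe that $\sum_iX_i(1-e^{-Nv_i})$, evaluated at $S$, equals
$\widetilde Z_j^N(\bar S)$. Lemma~\ref{lem:lower} with
$\tau=\frac12\min\{1,\sqrt{K/N}\}$ and \eqref{maxineq} give
$\E\max_j\widetilde Z_j^N\lesssim K+\sqrt{NK}$. For $N\le1$ we use instead
$\widetilde Z_j^N\le NY_{\mu_j}$. By \eqref{psi},
\[
\E\sum_iX_i\psi(v_i)\lesssim
K\int_0^1N^{-1/3}\,dN+\int_1^\infty(K+\sqrt{NK})\,e^{-N/d}N^{-4/3}\,dN
\lesssim K+d^{1/6}\sqrt K .
\]
This is (c), because $K\le d^{1/3}$.

\subsection{The lower bounds}
Let $\chi$ be the minimum of $k-1$ independent $\mathrm{Bin}(n,\frac12)$ variables.

\claim{1} There is $r\in\{0,\dots,n\}$ with $\PP(\chi=r)\gtrsim\sqrt{K/d}$.

\pfclaim{1} Let $\Phi$ be the binomial distribution function, let $r$ be the least
integer with $\Phi(r)\ge1/(2k)$, and put $p=\Phi(r)-\Phi(r-1)$. Then
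$r\le m:=\lfloor n/2\rfloor$, and Hoeffding's inequality gives
$m-r+1\le2\sqrt{dK}$. Suppose that $r\ge1$ and put $\omega=\Phi(r)/\Phi(r-1)$. Since
$\Phi$ is log-concave,
\[
\tfrac12\le\Phi(m)\le\omega^{m-r+1}\Phi(r-1)\le\omega^{m-r+1}/(2k).
\]
So $\log\omega\ge\frac12\sqrt{K/d}$, and
$p=\Phi(r)(1-1/\omega)\gtrsim k^{-1}\sqrt{K/d}$. For $r=0$ this bound on $p$ is
immediate. Finally,
\[
\PP(\chi=r)\ge(1-\Phi(r-1))^{k-1}\big(1-(1-p)^{k-1}\big)
\ge\tfrac12\big(1-e^{-(k-1)p}\big),
\]
which proves the claim.\done

\claim{2} For either sign there are $T_1,\dots,T_{k-1}\subseteq[d]$ and
$r_0\in\{0,\dots,d\}$ such that
$g(S)=\min\{r_0,|S\triangle T_1|,\dots,|S\triangle T_{k-1}|\}$ satisfies
$\pm\sum_S(-1)^{|S|}g(S)\gtrsim2^d\sqrt{K/d}$.

\pfclaim{2} Choose the $T_j$ independently and uniformly among the sets of even
size, and put $g_0(S)=\min_j|S\triangle T_j|$. The first $n$ coordinates of
$S\triangle T_j$ are independent fair bits, and the last one is determined by
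parity. So for fixed $S$, the variable $g_0(S)$ is distributed as $\chi$ rounded up
to the parity of $|S|$. Hence $\PP(g_0(S)>r)$ equals $\PP(\chi>r)$ if
$|S|\equiv r\pmod2$, and $\PP(\chi\ge r)$ otherwise. Taking expectations, we see that
some choice of the $T_j$ has
\[
\Big|\sum_S(-1)^{|S|}\one\{g_0(S)>r\}\Big|\ge2^n\,\PP(\chi=r).
\]
Since $\one\{g_0>r\}=\min\{r+1,g_0\}-\min\{r,g_0\}$, Claim~1 gives the assertion for
one sign and some $r_0\in\{r,r+1\}$. Replacing every $T_j$ by $T_j\triangle\{1\}$
reverses the sign.\done

Now let $\cB=[\frac13,\frac23]^d$. Every function
$F(S)=F(\emptyset)-\sum_{i\in S}\beta_i$ with $\beta_i\ge0$ and values in
$[0,\frac13]$ has the form $C(x_S)$ for a copula $C$. To see this, take events $H_i$
of probability $\frac13$ whose union $H$ has probability $1-F(\emptyset)$, which is
possible since $d\ge3$. Outside $H$ choose disjoint events of probabilities
$\beta_i$. Complete the $i$-th of them to an event $E_i$ of probability $\frac13$ by
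adding a subset of $H\setminus H_i$, and apply Lemma~\ref{lem:glue}.

For $\varsigma\in\{1,-1\}$ this applies to the $k$ functions
\[
\frac{2d-|S|+\varsigma r_0}{9d},\qquad
\frac{2d-|S|+\varsigma|S\triangle T_j|}{9d}\quad(1\le j\le k-1).
\]
Let $Q$ be the minimum of the corresponding copulas if $\varsigma=1$, and their
maximum if $\varsigma=-1$. Then $Q(x_S)=(2d-|S|+\varsigma g(S))/(9d)$. The affine part
has alternating sum zero, so
\[
V_Q(\cB)=\frac{\varsigma}{9d}\sum_S(-1)^{|S|}g(S).
\]
Claim~2 gives all four lower bounds, and Theorem~\ref{thm:k} is proved.\qed

\section{Concluding remarks and future research}

The difference between lower and upper bounds comes from \eqref{P3}. If a copula
touches $Q$ from above at a vertex, the increments of $Q$ going up from that vertex
are dominated by probabilities of disjoint events. Only one unit of mass is then
available for all directions together. A copula touching $Q$ from below imposes no
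such restriction.

Three questions remain open. First, Theorem~\ref{thm:sup} is asymptotic, and it
would be interesting to have the exact value of $\Lambda^\pm(\cS_d)$. Second, we do
not know the order of $\Lambda^\pm(\cS_{d,k})$ between $\log k=d^{1/3}$ and $k=2^d$.
By Remark~\ref{rem:range}, maxima separate from minima somewhere in this range.
Third, we made no attempt to optimize the constants in Theorem~\ref{thm:k}, and we
do not know whether $2^{-d}d^{3/2}\Lambda^\pm(\cI_{d,2})$ converges.

\end{document}
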